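\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\Rhat}{\hat{\mathfrak{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Generalization Bounds\\ via the Local Curvature Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds based on the local regularity of a learned function do not grow with the number of parameters, but their rates degrade with the dimension of the data. We show that local geometry alone can give polynomial rates that are free of both. Our bound depends on a regularized determinant of the input Hessian of the learned function. If the Hessian is bounded and has rank at most $k$ at each point, then the generalization gap is $O(N^{-c/k})$ for every distribution on the unit ball, in every dimension. The curved directions may change from point to point and may depend on the training data. The bound extends to decaying spectra. For finite rank and for geometric decay, it determines the logarithm of the sample complexity up to absolute constants. In contrast, pointwise bounds on the norms of finitely many derivatives cannot give a dimension-free rate better than a power of $1/\ln N$. The proof combines two results: the covering numbers of the set of input gradients control generalization polynomially, and gradient maps satisfy a quantitative Sard theorem with no dependence on the dimension.
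\end{abstract}

\section{Introduction}

A generalization bound tells us how far the expected risk $\Risk(f)$ of a trained predictor can be from its training error $\Rhat(f)$. For heavily over-parametrized models, one would like to read such a bound off the function $f$ itself, without reference to the weights that represent it. \citet{hou2023} carried out this program with optimal transport. They partition the data domain and bound the gap by a sum of transport costs, each weighted by a local Lipschitz constant or a local $C^s$ norm.

This removes the number of parameters, but it brings in the input dimension $d$. With $N$ samples, their Lipschitz bound decays like $N^{-1/(d+1)}$. Their faster rates need either data on a low-dimensional manifold, or a number of derivatives proportional to $d$, with constants that depend on $d$. The central question raised by their approach therefore remains: \emph{can the local geometry of a learned function certify generalization at a polynomial rate when the data are high-dimensional?}

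We show that it can. The obstacle is the practice of summarizing derivatives by a norm. We use instead the number of directions in which $f$ is curved, counted by
\[
\ln\det\big(I+|\nabla^2f(x)|/\theta\big)
\]
at a resolution $\theta>0$. Suppose that $f$, its first two derivatives and the loss are normalized. Theorem~\ref{thm:main} implies that the gap is at most $\eps$ once
\begin{equation}\label{eq:headline}
N\ \ge\ \Big(\sup_x\ \det\big(I+|\nabla^2f(x)|/\eps^3\big)\Big)^{C},
\end{equation}
where $C$ is an absolute constant.

The bound has three features. 1) It involves neither the parametrization nor the input dimension, and it requires only that the inputs be bounded. 2) It uses the eigenvalues of the Hessian one point at a time. Nothing is assumed about the eigenvectors, so $f$ need not factor through a low-dimensional linear map. 3) It holds for all functions and resolutions at once, and so adapts to the outcome of training. The supremum in \eqref{eq:headline} can moreover be weakened to a Gaussian average around each point of the data domain.

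\paragraph{Outline}
\begin{itemize}
\item Section~\ref{sec:bound} states the generalization bound (Theorem~\ref{thm:main}) and two-sided bounds on the sample complexity (Theorem~\ref{thm:rates}).
\item Section~\ref{sec:props} shows that the spectrum cannot be replaced by a norm (Proposition~\ref{prop:norms}), and that the Gaussian averaging has the smallest possible scale (Proposition~\ref{prop:local}).
\item Section~\ref{sec:core} presents the two results behind the bound (Theorems~\ref{thm:gradient} and~\ref{thm:sard}) and outlines their proofs. Full proofs are in the appendices.
\end{itemize}

\section{Related Work}

Bounds in terms of regularity in the data space include those for Lipschitz classifiers \citep{luxburg2004}, robust algorithms \citep{xu2012} and functions with bounded average slope \citep{ashlagi2021,hanneke2023}. The bounds of \citet{hou2023} build on convergence rates for empirical measures \citep{weed2019,kloeckner2020}. In all of these, the rate is governed by covering numbers of the data. \citet{hinrichs2014} prove the curse of dimensionality for integration under norm bounds on derivatives, and \citet{bolbotowski2024} develop a transport duality for the operator norm of the Hessian. Proposition~\ref{prop:norms} explains why conditions of this type cannot give our rates.

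Dimension-free bounds are available when the predictor has a \emph{global} linear bottleneck. \citet{bach2017} shows that convex neural networks adapt to targets that depend on a few linear forms. \citet{magen2023}, extending \citet{golowich2018}, study $x\mapsto F(Wx)$ with $F$ an arbitrary $1$-Lipschitz function and $\|W\|_F\le1$. They find a size-independent sample complexity of $\exp(\tilde\Theta(\eps^{-2}))$. These are the closest statistical results we know, and Steps 1 and 3 in Appendix~\ref{app:gradient} follow the same plan of composing a finite net with linear maps. Those works pay exponentially for the dimension of the bottleneck. Our bottleneck is large, and the new point is that we pay only polynomially for it. On the empirical side, \citet{moosavi2019} measure and regularize the spectrum of the input Hessian to improve robustness.

The covering number of a set of gradients was introduced as a complexity measure in large deviation theory by \citet{chatterjee2016}; see also \citet{eldan2018}. Our fixed-point equation \eqref{eq:fixed} resembles their mean-field equations. We are not aware of its earlier use in a generalization bound.

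Theorem~\ref{thm:sard} belongs to quantitative Sard theory. The bounds of \citet{yomdin1983} apply to general maps, and both their constants and their exponents depend on the dimension. For general $C^1$ maps, low rank does not even imply a low-dimensional image \citep{kaufman1979}. Gradient maps are more rigid: where the Hessian has constant rank, their fibres are locally flat \citep{hartman1959}. We need a form of this rigidity that tolerates small nonzero eigenvalues. Our tools are the contact-set form of the Alexandrov--Bakelman--Pucci (ABP) method \citep{cabre1997,savin2007} and sup-convolution \citep{lasry1986}. \citet{klartag2018} proves a Gaussian tube estimate of a similar flavor for complex-analytic sets, by a different method.

\section{A Dimension-Free Bound on the Generalization Error}\label{sec:bound}

Let $(X_i,Y_i)_{i=1}^N$ be independent samples from an unknown distribution $\mu$ on $\R^d\times\cY$. For a loss $\ell$ and a predictor $f:\R^d\to\R$, put
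\[
\Risk(f)=\E_{(X,Y)\sim\mu}\,\ell(f(X),Y),\qquad
\Rhat(f)=\frac1N\sum_{i=1}^N\ell(f(X_i),Y_i).
\]
The \emph{gap} of $f$ is $\Risk(f)-\Rhat(f)$. We write $B=B_d$ for the closed Euclidean unit ball, $G$ for a standard Gaussian vector, and $c,C$ for positive absolute constants. For a symmetric matrix $H$, we set $|H|=(H^2)^{1/2}$ and denote its singular values by $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$.

\begin{assumption}\label{as:domain}
The inputs lie in $B$ almost surely.
\end{assumption}

Other radii are handled by rescaling. The label space $\cY$ is an arbitrary measurable space.

\begin{assumption}\label{as:loss}
The loss $\ell:\R\times\cY\to[0,1]$ is measurable and $L_\ell$-Lipschitz in its first argument.
\end{assumption}

For a locally Lipschitz $f:\R^d\to\R$, define its \emph{gradient set}
\[
K_f=\bigcup_{x\in B}\partial f(x),
\]
where $\partial$ is the Clarke subdifferential. If $f$ is $C^1$, then $K_f=\nabla f(B)$. Fix $L>0$. Let $\cF^1_L$ be the class of locally Lipschitz $f$ with $|f(0)|\le L$ and $K_f\subseteq LB$. Let $\cF^2_L$ consist of those $f\in\cF^1_L$ that are $C^2$ and satisfy $\sigma_1(\nabla^2f)\le L$ on $\R^d$. Throughout, $\kappa=L_\ell L$.

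\begin{definition}[Curvature entropy]\label{def:D}
For $f\in\cF_L^2$ and $0<\theta\le1$, let
\[
\Lambda_f(y,\theta)=\det\Big(I+\frac{|\nabla^2f(y)|}{L\theta}\Big).
\]
The curvature entropy $D_f(\theta)$ is the infimum of all $D\ge1$ such that
\begin{equation}\label{eq:D}
\E\big[\Lambda_f(x+\sqrt s\,G,\theta)^9\big]\le e^{9D}
\qquad\text{for all }x\in B\text{ and }0<s\le1/D.
\end{equation}
\end{definition}

In particular,
\begin{equation}\label{eq:Dsup}
D_f(\theta)\le\max\Big\{1,\ \sup_{y\in\R^d}\sum_j\ln\Big(1+\frac{\sigma_j(\nabla^2f(y))}{L\theta}\Big)\Big\}.
\end{equation}
The exponent $9$ comes from H\"older's inequality and has no further significance.

\begin{theorem}[Generalization error from local curvature]\label{thm:main}
Suppose Assumptions~\ref{as:domain} and~\ref{as:loss} hold, and let $0<\delta<1$. With probability at least $1-\delta$, every $f\in\cF^2_L$ and every $0<\eps\le1/9$ satisfy
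\[
|\Risk(f)-\Rhat(f)|\ \le\ 1000\,\kappa\,\eps
\ +\ e^{36D_f(\eps^3)}\,\frac{3\kappa+\sqrt{3\ln(1/\eps)}}{\sqrt N}
\ +\ \sqrt{\frac{\ln(2/\delta)}{2N}} .
\]
\end{theorem}

The first term is the price of ignoring fine detail, and the second is the price of the curvature that remains visible. Both $f$ and $\eps$ may be chosen after seeing the data. If $\nabla^2f$ has rank at most $k\ge1$ everywhere, then $D_f(\eps^3)\le k\ln(2/\eps^3)$. Choosing $\eps=2N^{-1/(220k)}$ gives
\[
|\Risk(f)-\Rhat(f)|\le C(1+\kappa)N^{-c/k}+\sqrt{\ln(2/\delta)/(2N)},
\]
which also holds trivially when this $\eps$ exceeds $1/9$. We have not optimized any constant.

To see how much could be improved, let $1=\beta_1\ge\beta_2\ge\dots\ge0$ be summable. Let $\cF(\beta)$ consist of the $f\in\cF_1^2$ with $\sigma_j(\nabla^2f(x))\le\beta_j$ for all $j$ and $x$. Define $N_\beta(\eps)$ as the least $N_0$ with the following property: for all $N\ge N_0$, all $d$, and all $\mu$ and $\ell$ as above with $L_\ell=1$, with probability at least $1/2$ every $f\in\cF(\beta)$ has gap at most $\eps$.

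\begin{theorem}[Sample complexity of a curvature spectrum]\label{thm:rates}
For every such $\beta$ and every $0<\eps\le c$,
\[
\frac12\sum_{j\ge2}\ln_+\frac{c\beta_j}{\eps}-\ln2
\ \le\ \ln N_\beta(\eps)\ \le\
C\sum_{j\ge1}\ln\Big(1+\frac{\beta_j}{\eps^3}\Big).
\]
\end{theorem}

Table~\ref{tab:rates} evaluates both sides. They agree up to absolute constants for finite rank and for geometric decay. For polynomial decay, they leave a factor of $3$ in the exponent.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Spectrum} $\beta_j$ & \textbf{Order of} $\ln N_\beta(\eps)$ & \textbf{Worst-case gap}\\
\midrule
$\mathbf 1\{j\le k\}$, $k\ge2$ & $k\ln(1/\eps)$ & $N^{-\Theta(1/k)}$\\
$e^{-(j-1)/k}$, $k\ge1$ & $k\ln^2(1/\eps)$ & $\exp\big(-\Theta(\sqrt{(\ln N)/k})\big)$\\
$j^{-a}$, $a>1$ & between $\eps^{-1/a}$ and $\eps^{-3/a}$ & between $(\ln N)^{-a}$ and $(\ln N)^{-a/3}$\\
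\bottomrule
\end{tabular}
\caption{Dimension-free rates from Theorem~\ref{thm:rates}, for small $\eps$ and large $N$. Constants in the last row depend on $a$.}
\label{tab:rates}
\end{table}

\section{Key Properties of the Generalization Bound}\label{sec:props}

All lower bounds in this paper use the loss $\ell(u,y)=\min\{1,|u|\}$ and hold for every realization of the sample.

\subsection{Pointwise vs.\ Global Low Rank}

If $f(x)=F(Wx)$ and $W$ has rank $k$, then $\nabla^2f$ has rank at most $k$. The converse fails. Consider a gated model with $m$ experts,
\[
f(x)=m^{-2}\sum_{a=1}^m\chi(mx_1-a)\,F_a(mW_ax).
\]
Here $\chi$ is a smooth bump supported in $[-1,0]$, each $W_a$ has $k-1$ orthonormal rows, and the $F_a$ are uniformly bounded in $C^2$. The Hessian is bounded independently of $m$ and has rank at most $k$ at each point. Yet the gradients can span $m(k-1)+1$ dimensions. Theorem~\ref{thm:main} gives the rate $N^{-c/k}$ without being told about the gate or the experts.

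Since the bound is two-sided and simultaneous, it also yields an adaptive estimator. A minimizer of training error plus bound has risk at most $\Risk(f)$ plus twice the bound for $f$, for every $f\in\cF^2_L$. A non-smooth predictor that is uniformly within $\rho$ of some $f\in\cF^2_L$ on $B$ inherits the bound for $f$, with an extra term $2L_\ell\rho$.

\subsection{Spectrum vs.\ Norms}

Having low rank is not a convex condition on a matrix. The next result shows that no choice of norms can take its place. It covers the operator, Frobenius and nuclear norms, and the entrywise norms used by \citet{hou2023}.

\begin{proposition}[Norms give at best logarithmic rates]\label{prop:norms}
Fix $m\ge1$ and let $d\ge\log_2(2N)$. For $1\le j\le m$, let $\|\cdot\|_{(j)}$ be any norm on symmetric $j$-tensors with $\|u^{\otimes j}\|_{(j)}\le1$ for all unit vectors $u$. There are a distribution on $B$ and an estimator $\hat f$ such that $|\hat f|\le1$ and $\|\nabla^j\hat f\|_{(j)}\le1$ on $\R^d$ for all $j\le m$, while the gap of $\hat f$ is at least $c_m(\ln 2N)^{-\lfloor m/2\rfloor}$. The constant $c_m>0$ depends only on $m$.
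\end{proposition}

\subsection{Data Domain vs.\ Gaussian Neighborhood}

Theorem~\ref{thm:main} is informative as long as $D_f$ is at most a small multiple of $\ln N$. By Definition~\ref{def:D}, it then suffices to inspect the Hessian under input noise of variance $O(1/\ln N)$ per coordinate. Such noise leaves the data domain. This cannot be avoided, and the noise level is optimal up to a constant.

\begin{proposition}[The neighborhood is needed]\label{prop:local}
Let $d=2N$. There are a distribution on $B$ and an estimator $\hat f\in\cF_1^2$ with gap at least $1/80$ whose Hessian has rank at most one on $B$. Moreover, if $2N\ge(1+1/\theta)^9$, then
\[
\E\big[\Lambda_{\hat f}(x+\sqrt s\,G,\theta)^9\big]\le e\,(1+1/\theta)^{27}
\qquad\text{for all }x\in B\text{ and }0<s\le\frac1{64\ln 2N}.
\]
\end{proposition}

\section{Main Results}\label{sec:core}

Theorem~\ref{thm:main} follows from two statements about the gradient set. Let $\cN(K,r)$ be the least number of closed balls of radius $r$, centered in $K$, that cover $K$.

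\begin{theorem}[Few gradients imply generalization]\label{thm:gradient}
Suppose Assumptions~\ref{as:domain} and~\ref{as:loss} hold. Let $b\in\{1,2\}$ and $0<\delta<1$. With probability at least $1-\delta$, every $f\in\cF_L^b$ and every $0<r\le1$ satisfy
\[
|\Risk(f)-\Rhat(f)|\ \le\ 112\,\kappa\,r^{\frac b{b+1}}
\ +\ \cN(K_f,Lr)\,\frac{3\kappa+\sqrt{2\ln(5/r)}}{\sqrt N}
\ +\ \sqrt{\frac{\ln(2/\delta)}{2N}} .
\]
\end{theorem}

This is a counterpart of the manifold hypothesis in which the gradients, and not the data, are low-dimensional. If $\cN(K_f,Lr)\le(C/r)^k$, the rate is $N^{-c/k}$. The set $K_f$ may be curved, may span the whole space, and may depend on the sample. The case $b=1$ looks only at the data domain and includes ReLU networks. For these, the subgradients at the kinks are part of $K_f$.

Covering numbers are also necessary, up to polynomial changes, for every star-shaped constraint on the gradients.

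\begin{proposition}[Converse]\label{prop:converse}
Let $K\subseteq B$ satisfy $tK\subseteq K$ for all $t\in[0,1]$, and let $0<r\le1$. If $N\le r(\cN(K,r)-1)/4$, there are a distribution on $B$ and an estimator $\hat f\in\cF^1_1$ with $K_{\hat f}\subseteq K$ and gap at least $r^3/128$.
\end{proposition}

The second result turns pointwise information on the Hessian into a global bound on the gradient set.

\begin{theorem}[Dimension-free Sard theorem for gradient maps]\label{thm:sard}
For every $d$, every $f\in\cF^2_L$ and every $0<\theta\le1$,
\[
\cN\big(\nabla f(B),\,26L\sqrt\theta\,\big)\le e^{36D_f(\theta)} .
\]
\end{theorem}

\subsection{Optimal Transport Interpretation}

\citet{hou2023} transport the empirical measure to $\mu$, and in high dimension every such plan moves mass a long way. We transport a different measure. Given a potential $V\ge0$, consider the proximal map
\[
z\ \longmapsto\ \operatorname*{arg\,min}_y\ \big\{V(y)+\tfrac12|y-z|^2\big\}.
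\]
It is the gradient of a convex function, and hence an optimal map for the quadratic cost. It moves a Gaussian cloud towards the set where $V$ is small, and it compresses volume by the factor $\det(I+\nabla^2V)$. If this factor is moderate, that set must have had substantial Gaussian mass to begin with. A Jacobian determinant depends only on eigenvalues, which is why the eigenvectors never enter.

\subsection{Proof Outline for Theorems~\ref{thm:gradient} and~\ref{thm:sard}}

\paragraph{Step 1: Every gradient value is common.}
Fix $x\in B$. We would like to use the potential $|\nabla f-\nabla f(x)|^2$, but its Hessian involves third derivatives of $f$. A sup-convolution provides a substitute whose Hessian is built from two Hessians of $f$. The transport argument then shows that $\{y:\nabla f(y)\approx\nabla f(x)\}$ has mass at least $e^{-36D}$ under one fixed Gaussian mixture. At most $e^{36D}$ such sets can be disjoint, which proves Theorem~\ref{thm:sard}.

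\paragraph{Step 2: Few gradients give few test points.}
Suppose the same $M$ small balls cover $K_f$ and $K_g$. A maximizer $y$ of $f-g-\frac\eta2|\cdot|^2$ on $B$ satisfies
\begin{equation}\label{eq:fixed}
y=\pi\Big(\frac{\nabla f(y)-\nabla g(y)}{\eta}\Big),
\end{equation}
where $\pi$ is the nearest-point projection onto $B$. So $y$ is close to one of $M^2$ points determined by the centers of the balls. If $f$ and $g$ nearly agree at these points, they nearly agree on all of $B$.

\paragraph{Step 3: Counting.}
Up to a small error, $f$ depends only on the span of the $M$ centers. On that span, Step 2 describes $f$ by $O(M^2)$ numbers. The choice of the span contributes Rademacher complexity $O(M/\sqrt N)$, whatever the value of $d$.

\section{Conclusion}

The local geometry of a learned function can certify generalization at a polynomial rate, with no dependence on its parametrization or on the dimension of the data. The relevant local quantity is a determinant of the Hessian, and norms of derivatives cannot replace it.

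Our results have two limitations. First, the exponents are determined only up to absolute factors. We do not know whether $\eps^3$ can be replaced by $\eps$ in Theorem~\ref{thm:rates}, or whether rank $k>4$ gives exactly the $k$-dimensional rate $N^{-2/k}$. Second, the constants are too large for numerical certificates, and we do not address the cost of computing $D_f$. Whether training produces functions of small curvature entropy is a separate question that these bounds make worth studying.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

Replacing $f$ by $f/L$ and $\ell(u,y)$ by $\ell(Lu,y)$, we assume that $L=1$ and that the loss is $\kappa$-Lipschitz. The standard facts (F1)--(F3) and the helper lemmas are in Appendix~\ref{app:helpers}.

\subsection{Proof of the Generalization Bound (Theorem~\ref{thm:main})}

Apply Theorem~\ref{thm:gradient} with $b=2$ and $r=26\eps^{3/2}\le26/27$. Theorem~\ref{thm:sard} with $\theta=\eps^3$ gives $\cN(K_f,r)\le e^{36D_f(\eps^3)}$. Finally, $112\cdot26^{2/3}<1000$ and $2\ln(5/r)\le3\ln(1/\eps)$. \qed

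\subsection{Proof of the Sard Theorem (Theorem~\ref{thm:sard})}

Let $D\ge1$ satisfy \eqref{eq:D}. It suffices to bound the covering number by $e^{36D}$. Put $t=1/D$, $H=\nabla^2f$ and $\Lambda=\Lambda_f(\cdot,\theta)$. Write $\gamma_{x,s}$ both for the law of $x+\sqrt sG$ and for its density. Fix $x\in B$ and let $\phi=f-\ip{\nabla f(x)}{\cdot}$.

\paragraph{Step 1 (A potential for the fibre).}
The map $\nabla\phi$ is $1$-Lipschitz. So for $\lambda\in\{\frac14,\frac12\}$, the map $T_\lambda=\mathrm{id}-\lambda\nabla\phi$ is a $C^1$ diffeomorphism of $\R^d$, with Jacobian $\det(I-\lambda H)>0$. Define
\[
U(y)=\max_{w\in\R^d}\big\{\phi(w)-\phi(y)-2|w-y|^2\big\}.
\]
The maximand is $3$-strongly concave in $w$, and its maximizer is $y'=T_{1/4}^{-1}(y)$. Since $\nabla\phi(x)=0$, we have $x'=x$ and $U(x)=0$. Moreover,
\begin{equation}\label{eq:Ulower}
U(y)\ge\tfrac1{10}|\nabla f(y)-\nabla f(x)|^2,\qquad U(y)\ge\tfrac32|y'-y|^2 .
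\end{equation}
The first inequality holds because the maximand is at least $\ip{\nabla\phi(y)}{w-y}-\frac52|w-y|^2$. The second follows from strong concavity, since the maximand vanishes at $w=y$.

Differentiating gives $\nabla U(y)=4(y'-y)-\nabla\phi(y)=\nabla\phi(y')-\nabla\phi(y)$. Thus $U$ is $C^2$, and
\[
\nabla^2U(y)=H(y')\big(I-\tfrac14H(y')\big)^{-1}-H(y)\ \preceq\ \tfrac43|H(y')|+|H(y)| .
\]
Let $V=U/\theta$. For positive semidefinite $P$ and $Q$,
\[
\det(I+P+Q)=\det(I+P)\det\big(I+Q^{1/2}(I+P)^{-1}Q^{1/2}\big)\le\det(I+P)\det(I+Q).
\]
Also $1+\frac43a\le(1+a)^{4/3}$ for $a\ge0$. Hence, wherever $I+\nabla^2V(y)\succeq0$,
\begin{equation}\label{eq:detV}
\det\big(I+\nabla^2V(y)\big)\le\Lambda(y')^{4/3}\Lambda(y).
\end{equation}

\paragraph{Step 2 (The determinant at the displaced point).}
Let $0<s\le t$ and abbreviate $\gamma=\gamma_{x,s}$. We claim that
\begin{equation}\label{eq:displaced}
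\int\Lambda(y')^4e^{-V(y)/s}\gamma(y)\,dy\le e^{9D/2}.
\end{equation}
The point $y$ is the midpoint of $y'$ and $T_{1/2}(y')$. The parallelogram identity, \eqref{eq:Ulower} and $\theta\le1$ give
\[
\sqrt{\gamma(y')\,\gamma(T_{1/2}y')}=\gamma(y)\,e^{-|y'-y|^2/(2s)}\ge\gamma(y)\,e^{-V(y)/s}.
\]
Substitute $y=T_{1/4}(w)$ and apply Cauchy--Schwarz. The left side of \eqref{eq:displaced} is at most
\[
\Big(\int\Lambda^8\,\frac{\det(I-H/4)^2}{\det(I-H/2)}\,\gamma\,dw\Big)^{1/2}
\Big(\int\gamma(T_{1/2}w)\det\big(I-H(w)/2\big)\,dw\Big)^{1/2}.
\]
The second factor equals $1$. For $|a|\le1$ we have $(1-a/4)^2/(1-a/2)\le1+a^2/8\le1+|a|/\theta$. So the ratio of determinants is at most $\Lambda$, and \eqref{eq:displaced} follows from \eqref{eq:D}.

\paragraph{Step 3 (The fibre has large mass).}
Let $Z(s)=\int e^{-V/s}\,d\gamma_{x,s}\le1$, and let $J(s)$ be the quantity in Lemma~\ref{lem:abp}. Use \eqref{eq:detV} and H\"older's inequality with three equal exponents for the measure $e^{-V/s}\gamma_{x,s}$. By \eqref{eq:displaced} and \eqref{eq:D}, for $s\le t$,
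\[
J(s)\le Z(s)^{1/3}\big(e^{9D/2}\big)^{1/3}\Big(\int\Lambda^3\,d\gamma_{x,s}\Big)^{1/3}\le Z(s)^{1/3}e^{5D/2}.
\]
Since $\int_0^t(st)^{-1/2}ds=2$, Lemma~\ref{lem:abp} yields
\[
\int_0^t\ln Z(s)\,\frac{ds}{\sqrt{st}}\ \ge\ 3\int_0^t\ln J(s)\,\frac{ds}{\sqrt{st}}-15D\ \ge\ -15D .
\]
The restriction $\omega$ of $(st)^{-1/2}ds$ to $[t/4,t]$ is a probability measure. As $\ln Z\le0$, we get $\int\ln Z\,d\omega\ge-15D$. Jensen's inequality gives $\int Z\,d\omega\ge e^{-15D}$.

Let $A_x=\{y:|\nabla f(y)-\nabla f(x)|\le13\sqrt\theta\}$. Outside $A_x$ we have $V\ge16$ by \eqref{eq:Ulower}. Therefore $Z(s)\le\gamma_{x,s}(A_x)+e^{-16D}$ for $s\le t$, and
\begin{equation}\label{eq:mass}
\int\gamma_{x,s}(A_x)\,\omega(ds)\ge e^{-15D}-e^{-16D}\ge e^{-16D}.
\end{equation}

\paragraph{Step 4 (Packing).}
For $s\ge t/4$, Cauchy--Schwarz gives
\[
\gamma_{x,s}(A_x)^2\le\gamma_{0,s}(A_x)\int\frac{\gamma_{x,s}^2}{\gamma_{0,s}}\,dy
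=e^{|x|^2/s}\,\gamma_{0,s}(A_x)\le e^{4D}\gamma_{0,s}(A_x).
\]
Let $\bar\gamma=\int\gamma_{0,s}\,\omega(ds)$, a probability measure that does not depend on $x$. By \eqref{eq:mass} and Jensen's inequality, $\bar\gamma(A_x)\ge e^{-36D}$ for every $x\in B$. If the gradients at $x_1,\dots,x_n\in B$ are pairwise more than $26\sqrt\theta$ apart, then the sets $A_{x_i}$ are disjoint, so $n\le e^{36D}$. A maximal such family gives the required cover. \qed

\subsection{Proof of the Gradient Set Bound (Theorem~\ref{thm:gradient})}\label{app:gradient}

Fix an integer $M\ge1$ and $r=2^{-j}$ with $j\ge0$. Put $\eta=r^{b/(b+1)}\ge r$ and $m=\min\{M,d\}$. We first treat the functions $f\in\cF_1^b$ with $\cN(K_f,r)\le M$.

\paragraph{Step 1 (Reduction to $m$ variables).}
Let $P_0\subseteq B$ be a set of at most $M$ centers with $K_f\subseteq P_0+rB$. Choose $A\in\R^{m\times d}$ with orthonormal rows whose span contains $P_0$, and let $F(u)=f(A^\top u)$. For $x\in B$, the vector $w=x-A^\top Ax$ is orthogonal to $P_0$ and has norm at most $1$. By (F1), $f(x)-F(Ax)=\ip qw$ for some $q\in K_f$. Hence
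\begin{equation}\label{eq:reduce}
|f(x)-F(Ax)|\le r\qquad(x\in B).
\end{equation}
Also $K_F\subseteq AK_f$ by (F1). So $F$ belongs to the class $\mathcal G$ of functions in $\cF_1^b$ on $\R^m$ whose gradient set is covered by $M$ balls of radius $r$ centered in $B_m$.

\paragraph{Step 2 (A small net for $\mathcal G$).}
Fix an $r$-net $Q$ of $B_m$ with $|Q|\le(3/r)^m$. To each $F\in\mathcal G$ we assign a code with two parts:
\begin{itemize}
\item a tuple $P\in Q^M$ such that $K_F\subseteq P+2rB_m$;
\item the integers $\lfloor F(z)/r\rfloor$ at the points $z=\pi((p-p')/\eta)$, for $p,p'\in P$.
\end{itemize}
On $B_m$, the function $F$ is $1$-Lipschitz and $|F|\le2$. So each integer takes at most $6/r$ values, and there are at most
\[
(3/r)^{M^2}(6/r)^{M^2}\le(5/r)^{2M^2}
\]
codes. By Lemma~\ref{lem:compare}, two functions with the same code differ by at most $r+33\eta$ on $B_m$. Choose one representative $F_*\in\mathcal G$ for each code that occurs. By \eqref{eq:reduce}, every $f$ under consideration is within $35\eta$ on $B$ of a function $x\mapsto F_*(Ax)$ with $AA^\top=I_m$.

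\paragraph{Step 3 (Uniformity in $A$).}
Fix a representative $F_*$. The maps $u\mapsto\ell(F_*(\pi(u)),Y_i)$ are $\kappa$-Lipschitz on $\R^m$, and $\pi(AX_i)=AX_i$. By (F2), with independent random signs $\xi_i$ and $\xi_{il}$,
\[
\E\sup_A\sum_{i=1}^N\xi_i\,\ell(F_*(AX_i),Y_i)
\le\sqrt2\,\kappa\sum_{l=1}^m\E\Big|\sum_{i=1}^N\xi_{il}X_i\Big|
\le\sqrt2\,\kappa M\sqrt N .
\]
By (F3), with probability at least $1-2e^{-u}$,
\[
\sup_A\big|\Risk(F_*\circ A)-\Rhat(F_*\circ A)\big|\le\frac{3\kappa M}{\sqrt N}+\sqrt{\frac u{2N}} .
\]

\paragraph{Step 4 (Union bound).}
Take
\[
u=2M^2\ln(5/r)+(M+j+1)\ln2+\ln(2/\delta)\le4M^2\ln(5/r)+\ln(2/\delta).
\]
Summed over all representatives, all $M\ge1$ and all $j\ge0$, the failure probabilities are at most $\delta$. On the remaining event, for all $M$, all dyadic $r$ and all $f$ with $\cN(K_f,r)\le M$,
\[
|\Risk(f)-\Rhat(f)|\le70\kappa r^{\frac b{b+1}}+M\,\frac{3\kappa+\sqrt{2\ln(5/r)}}{\sqrt N}+\sqrt{\frac{\ln(2/\delta)}{2N}} .
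\]
For general $r\in(0,1]$, round $r$ up to the nearest power of two and use $70\cdot2^{2/3}<112$. \qed

\subsection{Proof of the Sample Complexity Bounds (Theorem~\ref{thm:rates})}\label{app:rates}

\paragraph{Upper bound.}
Let $\Sigma=\sum_j\ln(1+\beta_j/\eps^3)$. Since $\beta_1=1$, we have $\Sigma\ge3\ln(1/\eps)\ge1$. Apply Theorem~\ref{thm:main} with $\eps/2000$ in place of $\eps$ and with $\delta=1/2$. By \eqref{eq:Dsup} and concavity of the logarithm, $D_f((\eps/2000)^3)\le2000^3\,\Sigma$ on $\cF(\beta)$. The first term of the bound is $\eps/2$. The other two sum to at most $\eps/2$ once $\ln N\ge C\Sigma$.

\paragraph{Lower bound.}
Fix a smooth nonincreasing $\psi:\R\to[0,1]$ with $\psi=1$ on $(-\infty,0]$ and $\psi=0$ on $[1,\infty)$. Let $\Psi(u)=\psi(|u|^2)$ and $c_0=2\|\psi'\|_\infty+4\|\psi''\|_\infty\ge2$. In every dimension, $|\nabla\Psi|\le c_0$. The matrix $\nabla^2\Psi=2\psi'I+4\psi''uu^\top$ has norm at most $c_0$ and at most one positive eigenvalue.

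Given a positive diagonal $k\times k$ matrix $A$, choose a maximal set $x_1,\dots,x_n\in B_k$ with $|A(x_i-x_l)|>2$ for $i\ne l$. The ellipsoids $x_i+2A^{-1}B_k$ cover $B_k$, so $n\ge\det(A/2)$. For $h>0$ and $S\subseteq\{1,\dots,n\}$, define
\begin{equation}\label{eq:bumps}
f_S(x)=h\sum_{i\in S}\Psi\big(A(x-x_i)\big).
\end{equation}
The summands have disjoint supports.

Now let $h=2\eps\le1/c_0$ and $a_j=(\beta_{j+1}/(c_0h))^{1/2}$. Let $k$ be the number of $j$ with $a_j>2$. If $k=0$, the lower bound with $c=1/(8c_0)$ is trivial. Otherwise take $A=\operatorname{diag}(a_1,\dots,a_k)$. Then $|f_S|\le1$, $|\nabla f_S|\le hc_0a_1\le1$ and $\sigma_1(\nabla^2f_S)\le\beta_2\le1$. The Hessian has at most one positive eigenvalue, and $\nabla^2f_S\succeq-hc_0A^2$. By the min-max principle, its $j$-th most negative eigenvalue has modulus at most $hc_0a_j^2=\beta_{j+1}$. Hence $\sigma_{j+1}(\nabla^2f_S)\le\beta_{j+1}$, and $f_S\in\cF(\beta)$.

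By Lemma~\ref{lem:memorize}, some $f_S$ has gap greater than $\eps$ whenever $N<n/2$. Therefore
\[
\ln N_\beta(\eps)\ge\ln\frac n2\ge\frac12\sum_{j\ge2}\ln_+\frac{\beta_j}{8c_0\eps}-\ln2 .
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:norms} on Norms}

Use \eqref{eq:bumps} in the first $k=\lceil\log_2(2N)\rceil$ coordinates, with $A=4I_k$, so that $n\ge2^k\ge2N$. The tensor $\nabla^j\Psi(u)$ vanishes for $|u|\ge1$. For $|u|\le1$, it is a linear combination of the tensors $\operatorname{Sym}(I_k^{\otimes i}\otimes u^{\otimes(j-2i)})$ with $i\le j/2$, and the coefficients are bounded in terms of $j$ alone.

Expanding $I_k=\sum_le_l\otimes e_l$ writes each of these as a sum of $k^i$ symmetrized products of vectors in $B$. By the polarization formula
\[
\operatorname{Sym}(u_1\otimes\dots\otimes u_j)=\frac1{2^jj!}\sum_{\xi\in\{\pm1\}^j}\xi_1\cdots\xi_j\Big(\sum_l\xi_lu_l\Big)^{\otimes j},
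\]
each such product has norm at most $j^j/j!$. So there is $C_m\ge1$ with $\|\nabla^jf_S\|_{(j)}\le C_mhk^{\lfloor m/2\rfloor}$ for all $j\le m$. Take $h=C_m^{-1}k^{-\lfloor m/2\rfloor}$ and apply Lemma~\ref{lem:memorize}. \qed

\subsection{Proof of Proposition~\ref{prop:local} on the Neighborhood}

Choose $\chi\in C^2(\R)$ with $\chi=0$ on $(-\infty,3/4]$, $0\le\chi''\le1$ and $\chi(1)=1/40$. Let $f_S(x)=\sum_{i\in S}\chi(x_i)$. A point of $B$ has at most one coordinate above $3/4$. So $f_S\in\cF_1^2$, and its Hessian has rank at most one on $B$. Lemma~\ref{lem:memorize}, applied to the $2N$ basis vectors, gives a gap of at least $1/80$.

We have $\Lambda_{f_S}(y,\theta)\le\prod_i(1+\mathbf 1\{y_i>3/4\}/\theta)$. A point $x\in B$ has at most three coordinates above $1/2$. Each other coordinate of $x+\sqrt sG$ exceeds $3/4$ with probability at most $e^{-1/(32s)}\le(2N)^{-2}$. By independence,
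\[
\E\,\Lambda_{f_S}(x+\sqrt sG,\theta)^9\le(1+1/\theta)^{27}\Big(1+\frac{(1+1/\theta)^9}{(2N)^2}\Big)^{2N}\le e\,(1+1/\theta)^{27},
\]
as claimed. \qed

\subsection{Proof of the Converse (Proposition~\ref{prop:converse})}

The set $K$ contains $\cN(K,r)$ points at pairwise distance greater than $r$. At most one has norm at most $r/2$. Split $(r/2,1]$ into at most $2/r$ intervals of length at most $r/2$. One interval contains the norms of $n\ge r(\cN(K,r)-1)/2\ge2N$ of these points, say $v_1,\dots,v_n$. Their directions $u_i=v_i/|v_i|$ are more than $r/2$ apart.

The cap $\{x\in B:\ip x{u_i}\ge1-r^2/32\}$ lies within distance $r/4$ of $u_i$, so these caps are disjoint. Let
\[
f_S(x)=\sum_{i\in S}|v_i|\,\big(\ip x{u_i}-1+r^2/32\big)_+ .
\]
Near any $x\in B$, all summands but at most one vanish. Hence $\partial f_S(x)$ lies in a segment $[0,v_i]\subseteq K$. Also $f_S(0)=0$, $f_S(u_i)\ge r^3/64$ for $i\in S$, and $f_S(u_i)=0$ otherwise. Apply Lemma~\ref{lem:memorize}. \qed

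\section{Helper Lemmas}\label{app:helpers}

\subsection{Standard Facts}

\begin{itemize}
\item[(F1)] \citep[Sections 2.3 and 2.4]{clarke1983}. Let $f,g$ be locally Lipschitz and $A$ a matrix. Then $\partial(f-g)\subseteq\partial f-\partial g$ and $\partial(f\circ A^\top)(u)\subseteq A\,\partial f(A^\top u)$. For any $x,y$, there are $z\in[x,y]$ and $q\in\partial f(z)$ with $f(x)-f(y)=\ip q{x-y}$. If $y$ maximizes $f$ on $B$, then some $q\in\partial f(y)$ satisfies $\ip q{x-y}\le0$ for all $x\in B$.

\item[(F2)] \citep{maurer2016}. Let $h_1,\dots,h_N:\R^m\to\R$ be $\kappa$-Lipschitz and let $\mathcal U\subseteq(\R^m)^N$ be bounded. With independent uniform signs,
\[
\E\sup_{u\in\mathcal U}\sum_i\xi_ih_i(u_i)\le\sqrt2\,\kappa\,\E\sup_{u\in\mathcal U}\sum_{i,l}\xi_{il}u_{il}.
\]

\item[(F3)] (Symmetrization and the inequality of \citealp{mcdiarmid1989}.) Let $\mathcal H$ be a class of $[0,1]$-valued measurable functions that is separable in the uniform norm, and let $Z_1,\dots,Z_N$ be i.i.d. With probability at least $1-2e^{-u}$,
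\[
\sup_{g\in\mathcal H}\Big|\E g(Z_1)-\frac1N\sum_ig(Z_i)\Big|\le\frac2N\,\E\sup_{g\in\mathcal H}\sum_i\xi_ig(Z_i)+\sqrt{\frac u{2N}} .
\]
\end{itemize}

\subsection{A Gaussian ABP Inequality}

\begin{lemma}\label{lem:abp}
Let $V\in C^2(\R^d)$ satisfy $V\ge0$ and $V(x)=0$ for some $x$. Put $\Gamma=\{y:I+\nabla^2V(y)\succeq0\}$ and
\[
J(s)=\int_\Gamma e^{-V/s}\det(I+\nabla^2V)\,d\gamma_{x,s}.
\]
Then $\int_0^t\ln J(s)\,s^{-1/2}\,ds\ge0$ for every $t>0$.
\end{lemma}

\begin{proof}
Translate so that $x=0$, and write $\gamma_s=\gamma_{0,s}$. Let
\[
W(z)=\min_y\big\{V(y)+\tfrac12|y-z|^2\big\},\qquad\text{so that}\quad0\le W(z)\le\tfrac12|z|^2 .
\]
The function $\frac12|z|^2-W(z)$ is a finite supremum value of affine functions of $z$, hence convex. So $W$ is locally Lipschitz and differentiable almost everywhere.

Let $z$ be a point of differentiability and $Y$ a minimizer. The function $V(Y)+\frac12|Y-\cdot|^2$ touches $W$ from above at $z$, so $Y=Y(z)=z-\nabla W(z)$. In particular, $|\nabla W(z)|^2\le2W(z)\le|z|^2$. The first- and second-order conditions at $Y$ give $Y+\nabla V(Y)=z$ and $Y\in\Gamma$. Finally,
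\[
V(Y)+\tfrac12|Y|^2=W(z)-\tfrac12|z-Y|^2+\tfrac12|Y|^2=\tfrac12|z|^2-R(z),
\]
where $R(z)=\ip z{\nabla W(z)}-W(z)$ satisfies $|R(z)|\le\frac32|z|^2$.

Apply the area formula to the $C^1$ map $y\mapsto y+\nabla V(y)$ on $\Gamma$, and keep only the preimage $Y(z)$ of each $z$:
\[
J(s)=\int\sum_{\substack{y\in\Gamma\\ y+\nabla V(y)=z}}e^{-V(y)/s}\gamma_s(y)\,dz
\ \ge\ \int e^{R(z)/s}\gamma_s(z)\,dz .
\]
By Jensen's inequality, $\ln J(s)\ge\E R(\sqrt sG)/s$.

For almost every $G$, the function $s\mapsto W(\sqrt sG)/\sqrt s$ is locally Lipschitz on $(0,\infty)$, tends to $0$ as $s\to0$, and has derivative $R(\sqrt sG)/(2s^{3/2})$ at almost every $s$. The bound on $|R|$ justifies Fubini's theorem, and so
\[
\int_0^t\ln J(s)\,\frac{ds}{\sqrt s}\ \ge\ \E\int_0^t\frac{R(\sqrt sG)}{s^{3/2}}\,ds=\frac2{\sqrt t}\,\E W(\sqrt tG)\ \ge\ 0 .\qedhere
\]
\end{proof}

\subsection{A Comparison Principle}

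\begin{lemma}\label{lem:compare}
Let $b\in\{1,2\}$, $0<r\le1$ and $\eta=r^{b/(b+1)}$. Let $f,g\in\cF_1^b$, and let $P$ be a finite set with $K_f\cup K_g\subseteq P+2rB$. Then
\[
\max_B|f-g|\ \le\ \max_{p,p'\in P}\Big|(f-g)\Big(\pi\Big(\frac{p-p'}\eta\Big)\Big)\Big|+33\eta .
\]
\end{lemma}

\begin{proof}
By symmetry, it suffices to bound $h=f-g$ from above. Let $y$ maximize $h-\frac\eta2|\cdot|^2$ on $B$. Then $\max_Bh\le h(y)+\eta/2$. By (F1), some $q\in\partial f(y)-\partial g(y)$ satisfies $\ip{q-\eta y}{x-y}\le0$ for all $x\in B$. This says exactly that $y=\pi(q/\eta)$.

Choose $\hat q\in P-P$ with $|\hat q-q|\le4r$, and let $\hat y=\pi(\hat q/\eta)$. Since $\pi$ is $1$-Lipschitz, $|\hat y-y|\le4r/\eta$. It remains to show that $h(y)\le h(\hat y)+32.5\,\eta$.

If $b=1$, then $h$ is $2$-Lipschitz on $B$ and $r=\eta^2$, so $h(y)\le h(\hat y)+8\eta$.

If $b=2$, then $q=\nabla h(y)$, $\sigma_1(\nabla^2h)\le2$ and $r^2=\eta^3$. The point $\hat y$ maximizes $\ip{\hat q}\cdot-\frac\eta2|\cdot|^2$ on $B$, so $\ip{\hat q}{\hat y-y}\ge-\eta/2$. By Taylor's theorem,
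\[
h(\hat y)-h(y)\ \ge\ \ip q{\hat y-y}-|\hat y-y|^2\ \ge\ -\frac\eta2-\frac{16r^2}\eta-\frac{16r^2}{\eta^2}\ \ge\ -32.5\,\eta .\qedhere
\]
\end{proof}

\subsection{Memorization}

\begin{lemma}\label{lem:memorize}
Let $x_1,\dots,x_n\in B$ and $0<h\le1$. Suppose that for each $S\subseteq\{1,\dots,n\}$, a function $f_S$ satisfies $f_S(x_i)\ge h$ for $i\in S$ and $f_S(x_i)=0$ otherwise. Let the inputs be uniform on these points and let $\ell(u,y)=\min\{1,|u|\}$. Then for every sample of size $N$, some $f_S$ has gap at least $h(1-N/n)$.
\end{lemma}

\begin{proof}
Let $S$ index the points that do not occur in the sample. Then $\Rhat(f_S)=0$ and $\Risk(f_S)\ge h|S|/n$.
\end{proof}

\end{document}
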